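# Efficient Prediction Intervals under Monotone Tails: Near-Minimax Length Optimization via Recursive Ridge Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformal calibration makes any prediction band valid, but minimizing its length is a nonconvex problem. We give a polynomial-time method that competes with every valid linear correction of a pilot band whose endpoints move by at most a given radius. We assume that, within this range, the conditional density of the response is bounded and nonincreasing away from the band, and that the widest permitted band overcovers. Beyond independent sampling and mild moment conditions, no regression model or design condition is needed. With $p$ features, one pass of weighted ridge regression followed by calibration has expected excess length $O(\sqrt{p\log n/n})$ over corrections of polynomially bounded norm. Over corrections of bounded norm, the excess is $O(n^{-1/3})$ in every dimension. For a range of the constants in the assumptions both rates are minimax, the first up to its logarithm. A departure from monotonicity adds a term proportional to its size. If continuous learning with errors is hard, no polynomial-time method reduces that term by a power of $n$.

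**Key words and phrases:** Conformal prediction, debiasing, leverage, minimax rate, ridge regression, unimodality.

## 1 Introduction

Conformal prediction guarantees coverage however the underlying model was fitted, so the quality of the fit shows up in the length of the interval. Lei et al. (2018) compared this length with that of an oracle under independent, symmetric and unimodal noise. Wu et al. (n.d.), building on Zhang and Politis (2022), debias threshold ridge regression before calibration. In a linear model, under conditions on the design and the signal, they bound the excess width by the order of the estimation error. Their simulations also show shorter intervals under misspecification, which those bounds do not cover. This raises a general question. Among all linear corrections of a fitted band, can the one with the shortest intervals be found efficiently, without assuming a model?

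The statistical side of this question is well studied. Minimizing empirical length subject to empirical coverage has guarantees governed by the complexity of the class, typically of order $\sqrt{p/n}$ for $p$ parameters; see Scott and Nowak (2006), Chen et al. (2021), Bai et al. (2022), Kiyani et al. (2024) and Le Bars and Humbert (2025). These guarantees presuppose that a nonconvex program has been solved. In practice it is usually smoothed and optimized locally. Conformalized quantile regression (Romano et al., 2019) is convex, but prescribed quantiles need not give the shortest band. Wang (2026) studies the choice of tail allocation, and Ohn (2026) develops a minimax theory for conformal highest-density sets.

We show that when the conditional density is monotone over the range where the endpoints may move, the rate $\sqrt{p/n}$ is attainable in polynomial time, up to a logarithm. The response may be nonlinear, skewed and heteroscedastic, its density may be discontinuous, and the features may be collinear. The benchmark is the best valid linear correction within that range. To our knowledge, this is the first polynomial-time guarantee at a near-minimax rate for such a benchmark without a model for the response or the covariates.

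Monotone tails make the *population* problem convex. This alone does not give the rate, because the observed loss is a step function. Smoothing with a common bandwidth $h$ gives a bias bound of order $h$ and a stochastic error of order $\sqrt{p/(nh)}$, and balancing them yields only $(p/n)^{1/3}$. We instead give each observation a bandwidth proportional to its ridge leverage. The cost of the gradient noise is then uniformly small. The smoothing bias is large only where the loss has curvature, and curvature lowers later leverages, so the total bias is bounded by a log-determinant.

Log-determinant potentials come from online ridge regression and the online Newton step (Vovk, 2001; Azoury and Warmuth, 2001; Hazan et al., 2007). The closest ideas are in bandit convex optimization, where lower surrogates and estimated Hessians control exploration (Bubeck et al., 2017; Lattimore and György, 2023; Fokkema et al., 2024). Those results use weaker feedback and carry higher powers of the dimension. Our surrogate is a quadratic lower bound over the whole permitted range, and our bandwidth is the leverage itself rather than its square root.

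Section 2 describes the method, Section 3 states the results, and Section 4 discusses their limits. Proofs are in the Supplementary Material.

## 2 Methodology

### 2.1 Pilot band and benchmark

We observe $(X_i,Y_i)$, $i\le 2n$, and predict $Y\in\mathbb R$ from $X$ with coverage $1-\alpha\in(0,1)$. Fix a feature map $\phi(x)\in\mathbb R^p$, a radius $r>0$, and a pilot band $[L(x),U(x)]$ with $U-L\ge 2r$. These may be fitted on separate data, on which we condition.

For a pair of functions $u=(u^-,u^+)$, define
$$C_u(x)=[L(x)-u^-(x),\,U(x)+u^+(x)],\qquad W(u)=\mathbb E|C_u(X)|,\qquad e(u)=\mathbb P\{Y\notin C_u(X)\},$$
where $|\cdot|$ denotes length. The *outer band* is $[L-r,U+r]$. Put $V^+=Y-U(X)$ and $V^-=L(X)-Y$. If $|u^\pm|\le r$, noncoverage is the disjoint union of the two events $\{V^\pm>u^\pm(X)\}$.

Let $[v]$ be the point of $[-r,r]$ nearest to $v$. For $\theta=(\theta^-,\theta^+)\in\mathbb R^{2p}$, let $u_\theta^\pm=[\phi^\top\theta^\pm]$. The benchmark is
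$$W^*(B)=\inf\{W(u_\theta):\ e(u_\theta)\le\alpha,\ \|\theta\|\le B,\ |\phi(X)^\top\theta^\pm|\le r\text{ a.s.}\}.$$

### 2.2 Recursive ridge correction

The inputs are the constants $M$ and $\lambda$ of Section 3.2, a ridge parameter $\rho>0$, and a step size $0<\eta\le\eta_0:=\min\{1,1/(Mr)\}$. Start from
$$w_1^\pm=0,\qquad A_1^\pm=(2Mn\rho/r)I_p,\qquad \nu_1=0.$$
For $t=1,\dots,n$, perform Steps 1–3 for each sign, which we suppress, and then Step 4. Write $\phi_t=\phi(X_t)$. If $\phi_t=0$, take $\gamma_t=\delta_t=0$ in Step 2.

1. Compute the current correction, the leverage and the bandwidth:
$$v_t=\phi_t^\top w_t,\qquad \sigma_t=\phi_t^\top A_t^{-1}\phi_t,\qquad h_t=\frac{\sigma_t}{\eta r}.$$

2. If $|v_t|+h_t\le r$, call the round *interior*. With $I_1=\mathbf 1\{v_t-h_t<V_t\le v_t\}$ and $I_2=\mathbf 1\{v_t<V_t\le v_t+h_t\}$, set
$$\gamma_t=\lambda-\frac{\nu_t(I_1+I_2)}{2h_t},\qquad \delta_t=\frac{\nu_t(I_1-I_2)}{2h_tr}+\frac{M\eta}{r}.$$
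Otherwise call it a *boundary* round, and set $\delta_t=M/r$ and $\gamma_t=\delta_t\{v_t+r\,\mathrm{sgn}(v_t)\}$, with $\mathrm{sgn}(0)=1$.

3. Update
$$A_{t+1}=A_t+\delta_t\phi_t\phi_t^\top,\qquad w_{t+1}=w_t-\gamma_tA_{t+1}^{-1}\phi_t.$$

4. Let $u_t^\pm=[\phi^\top w_t^\pm]$ and $m_t=\mathbf 1\{Y_t\notin C_{u_t}(X_t)\}$. Let $\nu_{t+1}$ be the point of $[0,1]$ nearest to $\nu_t+(m_t-\alpha)/\sqrt n$.

The output is $\bar u=n^{-1}\sum_{t\le n}u_t$.

The weight $\delta_t$ can be negative. However, $1+\delta_t\sigma_t\ge1-\eta/2\ge1/2$, so $A_t$ stays positive definite for every data set. Rank-one updates give a training cost of $O(np^2)$, and evaluating $\bar u$ at a point costs $O(np)$. Step 4 is projected gradient ascent (Zinkevich, 2003) and resembles the update of Gibbs and Candès (2021).

### 2.3 Calibration

We calibrate a nested family, as in Gupta et al. (2022). Let
$$\bar u_s^\pm=\bar u^\pm+s(r-\bar u^\pm)\quad(0\le s\le1),\qquad \bar u_s^\pm=sr\quad(s>1).$$
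The score of $(x,y)$ is $\min\{s\ge0:y\in C_{\bar u_s}(x)\}$. Put $k_n=\lceil(1-\alpha)(n+1)\rceil$. Let $\hat s$ be the $k_n$-th smallest score among the last $n$ observations, with $\hat s=\infty$ if $k_n>n$. The prediction interval is $\widehat C=C_{\bar u_{\hat s}}$.

## 3 Theoretical Results

### 3.1 Finite-sample coverage

Coverage follows from the usual split conformal argument.

**Theorem 1.** *If the observations and the test pair are exchangeable, then $\mathbb P\{Y\in\widehat C(X)\}\ge1-\alpha$.*

### 3.2 Length of the interval

Let $T$ be the distance from $Y$ to the outer band at $X$.

**A1** The observations and the test pair are i.i.d., and $\mathbb E\|\phi(X)\|^2$, $W(0)$ and $\mathbb ET$ are finite.

**A2** Given $X=x$, each of $V^\pm$ has a density $f^\pm(\cdot\mid x)\le M$ on $[-r,r]$.

**A3** The outer band has noncoverage at most $\alpha-4\lambda r$, where $0<\lambda\le M$.

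Assumption A1 places no lower bound on the eigenvalues of $\Sigma=\mathbb E\,\phi(X)\phi(X)^\top$. Assumption A2 requires no continuity in either argument. Assumption A3 replaces the customary lower bound on the density near a quantile.

We measure the departure from monotone tails by
$$\omega^\pm(x)=\sup_{-r\le v\le v'\le r}\{f^\pm(v'\mid x)-f^\pm(v\mid x)\},\qquad \omega=\mathbb E\{\omega^-(X)+\omega^+(X)\}.$$
For example, suppose that $Y$ given $X=x$ has a unimodal density bounded by $M$, with mode $m(x)$. For a fitted function $\hat\mu$ and $c\ge0$, take the pilot band $\hat\mu\pm(c+r)$. Then
$$\omega\le M\,\mathbb P\{|m(X)-\hat\mu(X)|>c\}.$$
Thus $\omega=0$ if the pilot locates the mode to within $c$, even if it is inconsistent. Otherwise, for fixed $c>0$, $\omega$ is at most of the order of the mean *squared* error of $\hat\mu$ for $m$.

Define the effective dimension and the overshoot by
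$$d_\rho=\log\det(I_p+\Sigma/\rho),\qquad \Pi(\theta)=\sum_\pm\mathbb E\{(\phi(X)^\top\theta^\pm)^2-r^2\}_+,$$
and put
$$R(\theta)=\frac Mr\{\rho\|\theta\|^2+2\Pi(\theta)\}+6M\eta r+\frac{14d_\rho}{\eta n},\qquad \zeta_n=\frac{3\,\mathbb ET}{\alpha}e^{-8n\lambda^2r^2}.$$

**Theorem 2.** *Suppose that A1–A3 hold and $n\lambda r\ge1$. For every $\theta\in\mathbb R^{2p}$,*
$$\mathbb E|\widehat C(X)|\le W(u_\theta)+\frac1\lambda\Big[\{e(u_\theta)-\alpha\}_++R(\theta)+8r\omega+\frac4{\sqrt n}\Big]+\zeta_n.$$

**Corollary 1.** *Under the conditions of Theorem 2, let $\mathbb E\|\phi(X)\|^2\le1$ and $B\ge1$. The following hold with a constant $K$ depending only on $\alpha,M,\lambda,r$ and an upper bound on $\mathbb ET$.*

*(a) If $d:=p\log(1+nB^2)\le n$, then $\rho=1/(nB^2)$ and $\eta=\eta_0\sqrt{d/n}$ give*
$$\mathbb E|\widehat C(X)|\le W^*(B)+K\Big\{\sqrt{\frac{p\log(1+nB^2)}{n}}+\omega\Big\}.$$

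*(b) If $B^2\le n$, then for every $p$, $\rho=B^{-2}(B^2/n)^{1/3}$ and $\eta=\eta_0(B^2/n)^{1/3}$ give*
$$\mathbb E|\widehat C(X)|\le W^*(B)+K\{(B^2/n)^{1/3}+\omega\}.$$

### 3.3 Lower bounds

In this subsection, $Mr\le\min(\alpha,1-\alpha)/2$ and $\lambda\le M/8$. A procedure may be randomized and may return any measurable set $C(x)$. It is *valid* on a family if its marginal coverage is at least $1-\alpha$ at every member.

**Theorem 3.** *Let $1\le k\le p$ and $0<b\le r$. There are a pilot band and a finite family of distributions satisfying A1–A3, with $\omega=0$, $\|\phi\|=1$ and $T\le2/M$, with the following property. Every valid procedure based on $2n$ observations satisfies, at some member of the family,*
$$\mathbb E|C(X)|\ge W^*(b\sqrt{2k})+\frac17\min\Big\{b,\sqrt{\frac{bk}{Mn}}\Big\}.$$

If $p\le n$ and $B\ge r\sqrt{2p}$, the choice $b=r$, $k=p$ gives a lower bound of order $\sqrt{p/n}$. If $p\ge n$ and $1\le B^2\le n$, take $b=c(B^2/n)^{1/3}$ and $k=\lceil nb\rceil$ for a small constant $c$. Then $b\sqrt{2k}\le B$, and the lower bound has order $(B^2/n)^{1/3}$. In these ranges and with $\omega=0$, Corollary 1(a) is minimax up to its logarithm, and Corollary 1(b) is minimax up to a constant.

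To see why the term $\omega$ is needed, consider continuous learning with errors (CLWE). One observes polynomially many independent pairs $(G,Z)$ with $G\sim N(0,I_k)$. The task is to decide whether $Z$ is uniform on $[0,2\pi)$ and independent of $G$, or whether
$$Z=6\sqrt k\,w_0^\top G+\xi \pmod{2\pi}.$$
Here $w_0$ is a hidden uniform unit vector and $\xi\sim N(0,1)$ is independent noise.

Bruna et al. (2021) proved that a polynomial-time solution would give a polynomial-time quantum algorithm for the worst-case lattice problems GapSVP and SIVP with polynomial approximation factors. In their normalization, our parameters are $\gamma=6\sqrt{k/(2\pi)}\ge2\sqrt k$ and $\beta=(2\pi)^{-1/2}$. We count arithmetic operations on real numbers.

**Theorem 4.** *Fix $\kappa\in(0,1/2]$ and an integer $D\ge1$, and let $p=k+1$ and $n=k^D$. Consider all pilot bands and distributions satisfying A1–A3 with $\|\phi\|\le1$, $T\le2/M$ and $\omega\le2\kappa M$. Suppose that, for all large $k$, a procedure is valid on this class and satisfies*
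$$\mathbb E|C(X)|\le W^*(2r)+\frac{\kappa r}{52k}$$
*throughout it. If its training and its membership queries take polynomial time, then CLWE can be solved in polynomial time.*

The exponent $D$ is arbitrary. Hence, if CLWE is hard, no valid polynomial-time procedure satisfies Corollary 1(a) with $\omega$ replaced by $\omega n^{-c}$, for any $c>0$. The proof adapts reductions used for agnostic learning by Tiegel (2023) and Diakonikolas et al. (2023).

### 3.4 Debiasing an accurate pilot

A good pilot permits a small radius, which improves the rate. The next result uses a location model with unimodal noise, in which the pilot's endpoint errors are linear in the features and sub-Gaussian with scale $\tau$. The precise conditions are in Section S1.

**Theorem 5.** *Under A1 and B1–B3, the tuning parameters can be chosen so that, for large $n$,*
$$\mathbb E|\widehat C(X)|\le q^+-q^-+K\Big\{n^{-1/2}+\Big(\frac{\tau p}{n}\Big)^{1/2}\log^{3/4}n\Big\}.$$
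*Here $q^+-q^-$ is the oracle length, and $K$ does not depend on $n$, $p$ or $\tau$.*

At the parametric accuracy $\tau\asymp\sqrt{p/n}$, the second term is $(p\log n/n)^{3/4}$. A first-order bound of the kind used by Wu et al. (n.d.) gives $\sqrt{p/n}$. The gain concerns densities that are merely bounded, since for smooth symmetric densities the pilot's error is already of second order (Lei et al., 2018).

## 4 Discussion

Under A1–A3 and monotone tails, the nonconvexity of empirical length minimization costs at most a logarithmic factor in the two regimes covered by Theorem 3. The benchmark is restricted to corrections within the radius $r$, and the method takes $M$ and $\lambda$ as inputs, although coverage does not depend on their being correct. We have not shown that the logarithm is necessary, or that Theorem 2 is optimal for each individual spectrum of $\Sigma$. The constants have not been optimized, and we report no numerical experiments.

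# Supplementary Material

## S1 Additional Assumptions for Theorem 5

**B1** $Y=\mu(X)+\epsilon$, where $\epsilon$ is independent of $X$ and has a fixed unimodal density $f\le M$ with finite mean. The oracle interval $[q^-,q^+]$ has mass $1-\alpha$ and contains a mode at distance at least $r_0>0$ from both ends. Within $r_0$ of each end, $f\ge c_0>0$.

**B2** The pilot band has constant width, and for some $\theta$,
$$\mu+q^+-U=\phi^\top\theta^+,\qquad L-\mu-q^-=\phi^\top\theta^-.$$
For a known $\tau\ge\sqrt{p/n}$ and all $z>0$, $\mathbb P\{|\phi(X)^\top\theta^\pm|>z\}\le2e^{-z^2/\tau^2}$.

**B3** $\mathbb E\|\phi(X)\|^2\le1$, $\|\theta\|\le n^{K_0}$ for a constant $K_0\ge0$, and $\tau\sqrt{\log n}\to0$.

Assumption B1 allows skewness and jumps. In a linear model with a linear pilot, the representation in B2 holds when $\phi$ contains an intercept and the supports of the true and fitted coefficients. After a thresholding step that retains the true support, $p$ is therefore the number of retained features. The norm bound in B3 affects only the logarithm.

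## S2 Lemmas and Proofs

Lemmas 2–4 are stated under the conditions of Theorem 2.

**Lemma 1.** *Let $\ell$ be the integral of a bounded function $\ell'$ on $[-r,r]$, with $\ell'(v')\ge\ell'(v)-\omega_0$ whenever $v\le v'$.*

*(i) For every random variable $Z$ in $[-r,r]$, $\ell(\mathbb EZ)\le\mathbb E\ell(Z)+r\omega_0/2$.*

*(ii) Let $h>0$ and $|v|+h\le r$, and put*
$$g=\frac{\ell(v+h)-\ell(v-h)}{2h},\qquad a=\frac{\ell(v+h)-2\ell(v)+\ell(v-h)}{2h}.$$
*Then $a\ge-\omega_0/2$, and whenever $|v+\Delta|\le r$,*
$$\ell(v+\Delta)-\ell(v)\ge g\Delta+\frac{a}{2r}\Delta^2-2ah-4r\omega_0.$$

*Proof.* The function $\sup_{z\le v}\ell'(z)-\omega_0/2$ is nondecreasing in $v$ and within $\omega_0/2$ of $\ell'(v)$. Hence $\ell=\ell_0+\ell_1$, where $\ell_0$ is convex and $\ell_1$ is $(\omega_0/2)$-Lipschitz. Jensen's inequality and $\mathbb E|Z-\mathbb EZ|\le r$ give (i).

For (ii), write $g=g_0+g_1$ and $a=a_0+a_1$ accordingly. Then $a_0\ge0$ and $|g_1|,|a_1|\le\omega_0/2$. The chords of $\ell_0$ on $[v-h,v]$ and $[v,v+h]$ have slopes $g_0-a_0$ and $g_0+a_0$. By convexity, $\ell_0(v+\Delta)-\ell_0(v)$ is at least $g_0\Delta+a_0|\Delta|$ if $|\Delta|\ge h$, and at least $g_0\Delta-a_0|\Delta|$ otherwise. Since $|\Delta|\le2r$, in both cases
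$$\ell_0(v+\Delta)-\ell_0(v)\ge g_0\Delta+a_0|\Delta|-2a_0h\ge g_0\Delta+\frac{a_0}{2r}\Delta^2-2a_0h.$$
Each of $\ell_1(v+\Delta)-\ell_1(v)$, $g_1\Delta$, $a_1\Delta^2/(2r)$ and $2a_1h$ is at most $r\omega_0$ in absolute value. □

**Lemma 2.** *Fix a round $t$, a sign, and $\vartheta\in\mathbb R^p$. Let $\mathbb E_t$ denote expectation given the first $t-1$ observations and $X_t$. Put*
$$\ell(v)=\lambda v+\nu_t\,\mathbb P(V>v\mid X=X_t),\qquad \Psi_t=\tfrac12(\vartheta-w_t)^\top A_t(\vartheta-w_t),$$
*and let $v^*=\phi_t^\top\vartheta$ and $\omega_t=\omega^\pm(X_t)$. Then*
$$\ell([v_t])-\ell([v^*])\le\mathbb E_t\Big\{\Psi_t-\Psi_{t+1}+\frac7\eta\log(1+\delta_t\sigma_t)\Big\}+3M\eta r+7r\omega_t+\frac{2M}{r}(v^{*2}-r^2)_+.$$
*Moreover, $\mathbb E_t\delta_t\le3M/(2r)$ and $\mathbb E_t|\delta_t|\le2M/r$.*

*Proof.* The case $\phi_t=0$ is trivial. Drop the subscript from $\gamma_t,\delta_t,\sigma_t,h_t$. On $[-r,r]$, the function $\ell$ is $M$-Lipschitz and satisfies Lemma 1 with $\omega_0=\omega_t$. Let $o=|v^*-[v^*]|$, so that $(v^{*2}-r^2)_+=2ro+o^2$.

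Define $Q(v)=\gamma(v-v_t)+\delta(v-v_t)^2/2$. Completing the square and using $\phi_t^\top A_{t+1}^{-1}\phi_t=\sigma/(1+\delta\sigma)$ gives
$$\Psi_{t+1}-\Psi_t=Q(v^*)+\frac{\gamma^2\sigma}{2(1+\delta\sigma)}.\tag{S2.1}$$

*Interior rounds.* Let $g$ and $a$ be as in Lemma 1 at $v=v_t$. By construction,
$$\mathbb E_t\gamma=g,\qquad \mathbb E_t\delta=\frac{a+M\eta}{r},\qquad |g|\le M,\qquad |a|\le\frac M2,\qquad \mathbb E_t(I_1+I_2)\le2Mh.$$
These relations give the two bounds on $\delta$.

We first bound the noise. Recall that $1+\delta\sigma\ge1/2$ and $\sigma=\eta rh$. Also $\lambda h\le\lambda r\le1/4$ by A3. Hence
$$\mathbb E_t\frac{\gamma^2\sigma}{2(1+\delta\sigma)}\le\Big(\lambda^2+\frac M{2h}\Big)\eta rh\le M\eta r.\tag{S2.2}$$

Next we bound the smoothing bias $ah$. Write $\delta\sigma=z_1+z_0$, where $z_1=\nu_t\eta(I_1-I_2)/2$ and $z_0=M\eta^2h$. Then
$$|z_1|\le\tfrac12,\qquad 0\le z_0\le1,\qquad \mathbb E_tz_1=\eta ah,\qquad \mathbb E_tz_1^2\le z_0/2.$$
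In these ranges,
$$\log(1+z_1+z_0)\ge\log(1+z_1)+\log(1+2z_0/3)\ge z_1-z_1^2+z_0/2.$$
Thus $\mathbb E_t\log(1+\delta\sigma)\ge\eta ah$. Since $a\ge-\omega_t/2$ and $h\le r$,
$$2ah=7ah-5ah\le\frac7\eta\,\mathbb E_t\log(1+\delta\sigma)+\frac52r\omega_t.\tag{S2.3}$$

Apply Lemma 1(ii) with $\Delta=[v^*]-v_t$. Because $M\eta\Delta^2/(2r)\le2M\eta r$,
$$\ell(v_t)-\ell([v^*])\le-\mathbb E_tQ([v^*])+2M\eta r+2ah+4r\omega_t.\tag{S2.4}$$
Finally, $0\le(v^*-v_t)^2-\Delta^2\le4ro+o^2$, so
$$\mathbb E_t\{Q(v^*)-Q([v^*])\}\le Mo+\frac{3M}{4r}(4ro+o^2)\le\frac{2M}{r}(2ro+o^2).\tag{S2.5}$$
Combining (S2.1)–(S2.5) proves the claim for interior rounds.

*Boundary rounds.* Here $\delta=M/r$, and we use only the Lipschitz property of $\ell$. By reflection, assume $v_t\ge0$. Let $z=\delta\sigma=M\eta h$ and $b=r-[v_t]$, so that $0\le b\le\min(h,r)$. Identity (S2.1) becomes
$$\Psi_{t+1}-\Psi_t=\frac M{2r}\Big\{(v^*+r)^2-\frac{(v_t+r)^2}{1+z}\Big\}.$$
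We have the three bounds
$$\ell([v_t])-\ell([v^*])\le Mb+M(r-[v^*]),$$
$$(v^*+r)^2\le2r([v^*]+r)+4ro+o^2,\qquad (v_t+r)^2\ge4r(r-b).$$
Together they give
$$\ell([v_t])-\ell([v^*])+\Psi_{t+1}-\Psi_t\le3Mb+\frac{2Mrz}{1+z}+\frac Mr(2ro+o^2).$$
Since $Mr\le1/\eta$, we have $Mb\le\min(z,1)/\eta\le\log(1+z)/(\eta\log2)$. Also $z/(1+z)\le\log(1+z)$. The claim follows from $3/\log2+2<7$. □

For the next two lemmas, put $J(u)=\lambda W(u)+\{e(u)-\alpha\}_+$.

**Lemma 3.** *For every $\theta$,*
$$\mathbb EJ(\bar u)\le J(u_\theta)+R(\theta)+\tfrac{15}2r\omega+\tfrac32n^{-1/2}.$$

*Proof.* For each sign, Lemma 2 shows that $A_t$ is integrable and $\mathbb EA_{n+1}\preceq(2Mn/r)(\rho I_p+\Sigma)$. The determinant lemma and the concavity of $\log\det$ give
$$\mathbb E\sum_{t\le n}\log(1+\delta_t\sigma_t)=\mathbb E\log\frac{\det A_{n+1}}{\det A_1}\le d_\rho.$$
Each summand is at least $-\log2$, so each is integrable. Lemma 2 then shows by induction that every $\Psi_t$ is integrable.

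Sum Lemma 2 over $t$ and both signs, with $\vartheta=\theta^\pm$. We have $\Psi_1=Mn\rho\|\theta^\pm\|^2/r$ and $\Psi_{n+1}\ge0$. Since $X_t$ is independent of $(u_t,\nu_t)$,
$$\frac1n\sum_t\mathbb E\big[\lambda\{W(u_t)-W(u_\theta)\}+\nu_t\{e(u_t)-e(u_\theta)\}\big]\le R(\theta)+7r\omega.$$
As $0\le\nu_t\le1$, it follows that
$$\frac1n\sum_t\mathbb E\big[\lambda W(u_t)+\nu_t\{e(u_t)-\alpha\}\big]\le J(u_\theta)+R(\theta)+7r\omega.\tag{S2.6}$$

For $\nu\in[0,1]$, Step 4 gives
$$(\nu_{t+1}-\nu)^2\le(\nu_t-\nu)^2+2n^{-1/2}(\nu_t-\nu)(m_t-\alpha)+1/n.$$
Summing over $t$ and maximizing over $\nu$,
$$\Big\{\sum_t(m_t-\alpha)\Big\}_+\le\sum_t\nu_t(m_t-\alpha)+\sqrt n.$$
The variables $m_t-e(u_t)$ are martingale differences with variances at most $1/4$. Therefore
$$\mathbb E\Big\{\frac1n\sum_te(u_t)-\alpha\Big\}_+\le\frac1n\sum_t\mathbb E\,\nu_t\{e(u_t)-\alpha\}+\frac{3}{2\sqrt n}.\tag{S2.7}$$

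The functional $W$ is affine. Lemma 1(i), applied to the conditional survival functions of $V^\pm$, gives $e(\bar u)\le n^{-1}\sum_te(u_t)+r\omega/2$. Combining these facts with (S2.6) and (S2.7) completes the proof. □

**Lemma 4.** *The calibrated interval satisfies*
$$\lambda\,\mathbb E|\widehat C(X)|\le\mathbb EJ(\bar u)+\tfrac12r\omega+\tfrac52n^{-1/2}+\lambda\zeta_n.$$

*Proof.* Assumption A3 and $n\lambda r\ge1$ imply $\alpha n\ge4$. Also $n-k_n\ge\alpha n-2$, so $\hat s$ is finite. By construction,
$$|\widehat C(x)|\le|C_{\bar u}(x)|+4r\min(\hat s,1)+2r(\hat s-1)_+.\tag{S2.8}$$

Condition on the training data, and put $H=\{e(\bar u)-\alpha\}_++r\omega/2$. Lemma 1(i) and A3 give
$$e(\bar u_s)\le\alpha+H-4\lambda rs\qquad(0\le s\le1).$$
Let $Z$ be the supremum distance between the empirical and true distribution functions of the calibration scores. The inequality $\mathbb P(Z>z)\le2e^{-2nz^2}$ (Massart, 1990) gives $\mathbb EZ\le\sqrt{\pi/(2n)}$.

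Put $s_0=(H+Z+2/n)/(4\lambda r)$. If $s_0\le1$, then at most $\alpha n-2$ scores exceed $s_0$, so $\hat s\le s_0$. In every case,
$$4\lambda r\min(\hat s,1)\le H+Z+2/n,\qquad\text{and}\qquad \mathbb EZ+2/n\le\tfrac52n^{-1/2}.$$

The quantity $r(\hat s-1)_+$ is the $k_n$-th smallest of the $n$ calibration distances $T_i$. With $j=n-k_n+1\ge3\alpha n/4$, it is at most
$$\frac1j\sum_iT_i\,\mathbf 1\big\{\#\{i'\ne i:T_{i'}>0\}\ge j-1\big\}.$$
Here $\mathbb P(T>0)\le\alpha-4\lambda r$, and $j-1-n(\alpha-4\lambda r)\ge4n\lambda r-2\ge2n\lambda r$. Independence and Hoeffding's inequality give
$$2r\,\mathbb E(\hat s-1)_+\le\frac{8\,\mathbb ET}{3\alpha}e^{-8n\lambda^2r^2}\le\zeta_n.$$
Substituting these bounds in (S2.8) proves the lemma. □

## S3 Proofs of Theorems

*Proof of Theorem 1.* Given the first $n$ observations, the $n$ calibration scores and the test score are exchangeable. The test score is therefore at most $\hat s$ with probability at least $k_n/(n+1)\ge1-\alpha$. This is the event $Y\in\widehat C(X)$. □

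*Proof of Theorem 2.* Combine Lemmas 3 and 4 and divide by $\lambda$. □

*Proof of Corollary 1.* Every $\theta$ in the definition of $W^*(B)$ has $\Pi(\theta)=0$ and $e(u_\theta)\le\alpha$. Since $\operatorname{tr}\Sigma\le1$, we have
$$d_\rho\le\min\{p\log(1+1/\rho),\,1/\rho\}.$$
Use the first bound in (a) and the second in (b). Each term of $R(\theta)$ is then at most a constant times the stated rate, as are $n^{-1/2}$ and $\zeta_n$. Take the infimum over $\theta$. □

*Proof of Theorem 3.* We use Assouad's method.

**Step 1: The family.** Put
$$\kappa=\frac17\min\Big\{1,\sqrt{\frac{k}{nMb}}\Big\},\qquad q=\frac{1-\alpha}{M(1+\kappa)},\qquad \bar q=q+\frac{\alpha}{M(1-\kappa)}.$$
Then $r\le q$ and $r\le\bar q-q\le2/M$. Let $X$ be uniform on $\{1,\dots,k\}$, let $\phi(j)$ be the $j$-th coordinate vector, and take the pilot band $[-q,q]$.

For $\xi\in\{-1,1\}^k$, set $I_\xi(j)=[-q+b\xi_j,\,q+b\xi_j]$. Given $X=j$, let $Y$ have density $M(1+\kappa)/2$ on $I_\xi(j)$ and $M(1-\kappa)/2$ on the rest of $[-\bar q,\bar q]$.

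This density is unimodal about zero and at most $M$, so A2 holds with $\omega=0$. The outer band has noncoverage $\alpha-Mr(1-\kappa)\le\alpha-4\lambda r$, so A3 holds. The band $I_\xi$ has coverage $1-\alpha$ and corresponds to $\theta^\pm=\pm b\xi$, padded with zeros. Hence $W^*(b\sqrt{2k})\le2q$.

**Step 2: Excess length controls the symmetric difference.** The density exceeds $M/2$ by $\kappa M/2$ on $I_\xi(j)$ and falls below it by at least that amount elsewhere. Thus every measurable set $C$ satisfies
$$\frac M2(|C|-2q)-\{\mathbb P_\xi(Y\in C\mid X=j)-(1-\alpha)\}\ge\frac{\kappa M}{2}|C\,\triangle\,I_\xi(j)|.$$
Taking expectations and using validity,
$$\mathbb E_\xi|C(X)|-2q\ge\kappa\,\mathbb E_\xi|C(X)\,\triangle\,I_\xi(X)|.\tag{S3.1}$$

**Step 3: Testing.** Let $\xi$ and $\xi'$ differ only in coordinate $j$. The chi-square divergence for one observation is at most
$$\frac1k\cdot\frac{4b(\kappa M)^2}{M(1-\kappa)/2}\le\frac{10Mb\kappa^2}{k}.$$
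The Kullback–Leibler divergence for $2n$ observations is therefore at most $20/49$. By Pinsker's inequality, the total variation distance is at most $1/2$. Since $|I_\xi(j)\,\triangle\,I_{\xi'}(j)|=4b$,
$$\mathbb E_\xi|C(j)\,\triangle\,I_\xi(j)|+\mathbb E_{\xi'}|C(j)\,\triangle\,I_{\xi'}(j)|\ge2b.$$
Averaging over $j$ and $\xi$ shows that the right side of (S3.1) is at least $\kappa b$ for some $\xi$. □

*Proof of Theorem 4.*

**Step 1: Transforming the samples.** Let $q=(1-\alpha)/M$ and $\bar q=1/M$, and take the pilot band $[-q,q]$. Choose
$$b\in\Big[\frac r{26k},\frac r{13k}\Big]\quad\text{with}\quad q/b\in\pi/2+2\pi\mathbb Z.$$
This is possible because $q/b$ ranges over an interval of length $13kq/r>2\pi$. Let $q_1$ be the largest multiple of $\pi b$ not exceeding $\bar q$. Since $\bar q-q\ge2r$, we have $q_1\ge q+r$.

Given a CLWE pair $(G,Z)$, discard it if $\|G\|>2\sqrt k$, which has probability at most $1/4$. Otherwise put $X=G$ and $\phi(X)=(1,X)/\sqrt{1+4k}$, and draw $Y$ from the density
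$$\frac M2\Big[1+\kappa e^{1/2}\cos(y/b-Z)\,\mathbf 1\{|y|\le q_1\}\Big],\qquad |y|\le\bar q.$$
If $Z$ is uniform and independent of $G$, then $Y$ is uniform and independent of $X$. In the other case, put $\beta=6\sqrt k\,b\,w_0$. Averaging over the Gaussian noise shows that $Y$ given $X=x$ has density
$$\frac M2\Big[1+\kappa\cos\{(y-x^\top\beta)/b\}\,\mathbf 1\{|y|\le q_1\}\Big],\qquad |y|\le\bar q.$$

**Step 2: A short linear band.** For every $w_0$, the last density is at most $M$, and $\omega\le2\kappa M$. The outer band has coverage at least $M(q+r)-M\kappa b\ge1-\alpha+Mr/2$. So the distribution belongs to the class in the theorem.

Consider the band $x^\top\beta\pm(q-\kappa b/2)$. Since $|x^\top\beta|\le12kb$, its endpoints are within $r$ of the pilot's. Its coefficients satisfy
$$\|\theta\|^2=2(1+4k)(36k+\kappa^2/4)b^2\le4r^2.$$
Its coverage is
$$M(q-\kappa b/2)+M\kappa b\cos(\kappa/2)\ge1-\alpha.$$
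Hence $W^*(2r)\le2q-\kappa b$, and the assumed procedure has $\mathbb E|C(X)|\le2q-\kappa b/2$.

**Step 3: The test.** Train the procedure on $2n$ transformed pairs. Draw one more pair $(X,Y)$ and an independent $Y'$ uniform on $[-\bar q,\bar q]$. The statistic
$$\mathbf 1\{Y\in C(X)\}-\mathbf 1\{Y'\in C(X)\}$$
has mean zero in the uniform case. In the other case, for every $w_0$, its mean is at least
$$1-\alpha-\frac M2\Big(2q-\frac{\kappa b}{2}\Big)=\frac{M\kappa b}{4}\ge\frac{M\kappa r}{104k}.$$
By Hoeffding's inequality, averaging $k^3$ repetitions on fresh samples distinguishes the two cases with probability tending to one. □

*Proof of Theorem 5.* Let $\lambda=c_0/8$ and $K_1=\max(4,1/\lambda)$, and take
$$r=K_1\tau\sqrt{\log n},\qquad \rho=n^{-2K_0-1},\qquad \eta=\sqrt{\frac{p\log n}{nr}}.$$
Then $r\to0$ and $\eta\le\sqrt r$. For large $n$, we have $2r\le r_0$, $\eta\le\eta_0$ and $n\lambda r\ge1$.

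Let $\mathcal B$ be the event $\max_\pm|\phi(X)^\top\theta^\pm|>r/2$. By B2,
$$\mathbb P(\mathcal B)\le4n^{-4},\qquad \Pi(\theta)\le2\int_{r^2}^\infty2e^{-z/\tau^2}\,dz\le4\tau^2n^{-16}.$$
Outside $\mathcal B$, the pilot width is at least $2r_0-r\ge2r$. The width is constant, so this holds everywhere.

Outside $\mathcal B$, both tails are monotone over the permitted range, and the outer band has conditional coverage at least $1-\alpha+c_0r$. Thus $\omega\le2M\,\mathbb P(\mathcal B)$, and A3 holds for large $n$. Clipping changes the oracle band only on $\mathcal B$, so
$$e(u_\theta)\le\alpha+\mathbb P(\mathcal B),\qquad W(u_\theta)\le q^+-q^-+\frac{\Pi(\theta)}{2r}.$$

By B1 and B2, $\mathbb ET$ is bounded. Since $n\lambda^2r^2\ge\log n$, we get $\zeta_n=O(n^{-8})$. Finally, $\rho\|\theta\|^2/r\le n^{-1/2}$ and $d_\rho=O(p\log n)$. Theorem 2 therefore bounds the excess length by a constant times
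$$n^{-1/2}+\sqrt{rp\log n/n},$$
which is the stated rate. □

## Bibliography

Azoury, K. S. and M. K. Warmuth (2001). Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning 43*, 211–246.

Bai, Y., S. Mei, H. Wang, Y. Zhou, and C. Xiong (2022). Efficient and differentiable conformal prediction with general function classes. *International Conference on Learning Representations*.

Bruna, J., O. Regev, M. J. Song, and Y. Tang (2021). Continuous LWE. *ACM Symposium on Theory of Computing*.

Bubeck, S., Y. T. Lee, and R. Eldan (2017). Kernel-based methods for bandit convex optimization. *ACM Symposium on Theory of Computing*.

Chen, H., Z. Huang, H. Lam, H. Qian, and H. Zhang (2021). Learning prediction intervals for regression: Generalization and calibration. *International Conference on Artificial Intelligence and Statistics*.

Diakonikolas, I., D. M. Kane, and L. Ren (2023). Near-optimal cryptographic hardness of agnostically learning halfspaces and ReLU regression under Gaussian marginals. *International Conference on Machine Learning*.

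Fokkema, H., D. van der Hoeven, T. Lattimore, and J. J. Mayo (2024). Online Newton method for bandit convex optimisation. *Conference on Learning Theory*.

Gibbs, I. and E. Candès (2021). Adaptive conformal inference under distribution shift. *Advances in Neural Information Processing Systems 34*.

Gupta, C., A. K. Kuchibhotla, and A. Ramdas (2022). Nested conformal prediction and quantile out-of-bag ensemble methods. *Pattern Recognition 127*, 108496.

Hazan, E., A. Agarwal, and S. Kale (2007). Logarithmic regret algorithms for online convex optimization. *Machine Learning 69*, 169–192.

Kiyani, S., G. Pappas, and H. Hassani (2024). Length optimization in conformal prediction. *Advances in Neural Information Processing Systems 37*.

Lattimore, T. and A. György (2023). A second-order method for stochastic bandit convex optimisation. *Conference on Learning Theory*.

Le Bars, B. and P. Humbert (2025). On volume minimization in conformal regression. arXiv:2502.09985.

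Lei, J., M. G'Sell, A. Rinaldo, R. J. Tibshirani, and L. Wasserman (2018). Distribution-free predictive inference for regression. *Journal of the American Statistical Association 113*, 1094–1111.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *The Annals of Probability 18*, 1269–1283.

Ohn, I. (2026). Coverage and shape of conformal highest-density sets: A minimax theory. arXiv:2611.11909.

Romano, Y., E. Patterson, and E. Candès (2019). Conformalized quantile regression. *Advances in Neural Information Processing Systems 32*.

Scott, C. and R. Nowak (2006). Learning minimum volume sets. *Journal of Machine Learning Research 7*, 665–704.

Tiegel, S. (2023). Hardness of agnostically learning halfspaces from worst-case lattice problems. *Conference on Learning Theory*.

Vovk, V. (2001). Competitive on-line statistics. *International Statistical Review 69*, 213–248.

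Wang, T. (2026). Asymptotic length of conformal prediction intervals under different tail allocations. arXiv:2604.25202.

Wu, J., P. Shang, Y. Tang, L. Kong, B. Jiang, and L. Kong (n.d.). Efficient prediction intervals via debiased conformal threshold ridge regression. Supplementary material.

Zhang, Y. and D. N. Politis (2022). Ridge regression revisited: Debiasing, thresholding and bootstrap. *The Annals of Statistics 50*, 1401–1422.

Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. *International Conference on Machine Learning*.
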